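\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xbar}{{\overline{x}}}
\newcommand{\xtilde}{{\widetilde{x}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\sr}{sr}

\title{Necessary conditions for R-linear convergence without monotonicity,\\ with application to projection methods for finitely many sets}
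\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luke, Teboulle and Thao proved that metric subregularity is necessary for a fixed point iteration to reduce the distance to its fixed points by a uniform factor at every step. For a class of expansive, set-valued mappings we obtain the same conclusion from local R-linear convergence with a common rate, with no control on the multiplicative constants. The class contains cyclic, simultaneous, relaxed and remotest-set projections onto finitely many super-regular sets. For each of these methods, local R-linear convergence with a common rate is therefore equivalent to subtransversality, and one minus the best rate is comparable to the inverse square of the subtransversality modulus. For two prox-regular sets the relation is exact. We also disprove the conjecture that subtransversality remains necessary for inconsistent feasibility.
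\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 49J53, 65K10; Secondary 47H09, 65K05, 90C26.}

\section{Introduction}

Sufficient conditions for local linear convergence of projection methods are well developed. The usual combination is approximate convexity of the individual sets together with \emph{subtransversality}, also called linear regularity, of the collection \cite{BB,HL,DP,LThT}. Luke, Teboulle and Thao \cite{LTT} asked which conditions are necessary. Their main result \cite[Theorem 3.12]{LTT} says that $T-\Id$ is metrically subregular if the iteration $x_{k+1}\in Tx_k$ is \emph{linearly monotone} with a constant less than one, that is, if every step reduces the distance to $\Fix T$ by a fixed factor. The more recent converse in \cite[Proposition 3]{vT} has the same one-step hypothesis.

R-linear convergence, in contrast, gives no information about any single step. Necessity of subtransversality for this kind of convergence is known for two convex sets \cite[Theorems 5.4 and 5.5]{LTT} and for closed subspaces of a Hilbert space \cite{BDH,BGM}. The first result rests on a monotonicity of step ratios that is special to two sets, and the second on linearity. For two nonconvex sets, \cite[Theorem 4.15]{LTT} assumes in addition that the distance drops by a fixed factor within a bounded number of steps. We know of no earlier converse for R-linear convergence of cyclic projections onto three general convex sets.

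In Section \ref{s:notation} we fix a weak, purely asymptotic notion of \emph{local rate} (Definition \ref{d:rate}). Section \ref{s:fp} introduces mappings of \emph{projection type} (Definition \ref{d:pt}) and contains the main result, Theorem \ref{t:nec}: for such mappings a local rate forces an error bound. It then forces metric subregularity and linear monotonicity as well (Theorem \ref{t:equiv}). Section \ref{s:nonconvex} applies this to projection methods for any finite number of super-regular sets. Theorem \ref{t:sets} shows that the best local rate $c_T(\xbar)$ and the subtransversality modulus $\sr(\xbar)$ satisfy
\[
1-c_T(\xbar)\asymp \sr(\xbar)^{-2},
\]
with explicit constants that do not depend on the sets. For two prox-regular sets, Theorem \ref{t:two} gives the rate exactly. In particular it improves the bound $(1-c)^{-1}$ on the modulus in \cite[Theorem 5.4]{LTT} to the sharp $(1-c)^{-1/2}$. Section \ref{s:convex} extends the local and global characterizations of \cite{LTT} from two convex sets to finitely many (Theorems \ref{t:loc} and \ref{t:glob}).

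The theorem of \cite{LTT} applies to arbitrary mappings, whereas ours needs structure, and this is unavoidable. Super-regularity cannot be weakened to elemental subregularity relative to the intersection (Example \ref{e:sub}). Convergence has to be local (Example \ref{e:leave}), and the rate has to be common to all starting points (Example \ref{e:common}). Example \ref{e:incons} shows that averagedness is not enough, and it disproves the conjecture on inconsistent feasibility stated in the introduction of \cite{LTT}.

Our constant is doubly exponential in the dimension. Example \ref{e:dim} shows that some dependence on the dimension is necessary already for three subspaces. Its correct order remains open.

\section{Notation and basic definitions}\label{s:notation}

Let $\E$ be a Euclidean space of dimension $n$, and let $\B_\rho(x)$ be the open ball of radius $\rho$ about $x$. For a nonempty closed set $C$, we write $P_Cx$ for the set of points of $C$ nearest to $x$, and $N_C(a)$ for the limiting normal cone \cite{RW}. Thus $x-a\in N_C(a)$ when $a\in P_Cx$. The solution set is a closed set $S$, and
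\[
D(x):=\dist(x,S).
\]
The reference point $\xbar$ is always a boundary point of $S$, since the questions below are trivial at interior points.

All mappings $T:\E\rightrightarrows\E$ have nonempty values. An \emph{orbit} is a sequence with $x_{k+1}\in Tx_k$, and $\Fix T:=\{x\mid x\in Tx\}$. The mapping $T-\Id$ is \emph{metrically subregular} at $\xbar$ for $0$ if, for some $\kappa$, we have $\dist(x,\Fix T)\le\kappa\dist(x,Tx)$ for all $x$ near $\xbar$.

\begin{defn}[R-linear convergence and asymptotic rate]
Let $c\in[0,1)$. A sequence $(x_k)$ \emph{converges R-linearly} to $\xtilde$ with rate $c$ if, for some $\gamma>0$,
\begin{equation}\label{e:R}
\|x_k-\xtilde\|\le\gamma c^k\quad\forall k\in\N.
\end{equation}
It \emph{approaches $S$ with rate $c$} if $\liminf_{k\to\infty}D(x_k)^{1/k}\le c$.
\end{defn}

When $\xtilde\in S$, the first property implies the second, whatever the value of $\gamma$.

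\begin{defn}[local rate]\label{d:rate}
A number $c\in[0,1)$ is a \emph{local rate} of $T$ at $\xbar$ if the following holds for all $p\in S$ sufficiently close to $\xbar$. For every neighborhood $V$ of $p$, each point sufficiently close to $p$ starts at least one orbit that stays in $V$ and approaches $S$ with rate $c$. The infimum of the local rates is denoted by $c_T(\xbar)$, with $c_T(\xbar):=1$ if there are none.
\end{defn}

The definition places no bound on how long an orbit may take to show its rate. The requirement that the orbit stay in $V$ is what makes the convergence local. It is automatic for projection methods on convex sets. For the mappings studied here it is also automatic when $\gamma$ in \eqref{e:R} is independent of the starting point; see the proof of Theorem \ref{t:equiv}.

\section{R-linearly convergent fixed point iterations}\label{s:fp}

\subsection{Mappings of projection type}

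\begin{defn}[projection type]\label{d:pt}
Let $r:\E\to\R_+$ be $1$-Lipschitz with $r^{-1}(0)=S$. The mapping $T$ is of \emph{projection type} at $\xbar$, with \emph{residual} $r$ and constants $\alpha>0$ and $\beta\ge1$, if for every $\eps>0$ there is an open ball $U_\eps$ centered at $\xbar$ such that
\begin{equation}\label{e:pt}
\|x^+-w\|^2\le\|x-w\|^2+\alpha\, r(x)\bigl(\beta r(w)+\eps\|x-w\|-r(x)\bigr)
\quad\forall x,w\in U_\eps,\ \forall x^+\in Tx .
\end{equation}
\end{defn}

For $w\in S$, \eqref{e:pt} is a Fej\'er-type estimate of the kind used to prove sufficiency in \cite{HL,DP,LThT}. The converse will use it at points $w\notin S$. The model is the classical subgradient estimate: if $r$ is convex and $Tx=x-r(x)\partial r(x)$, then \eqref{e:pt} holds on $\E$ with $\alpha=1$, $\beta=2$ and $\eps=0$. When $r$ is the distance to a closed convex set, this $T$ is the projector.

We have $r\le D$, and taking $w=x$ in \eqref{e:pt} gives
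\begin{equation}\label{e:step}
\|x^+-x\|\le\sqrt{\alpha\beta}\,r(x)\le\sqrt{\alpha\beta}\,D(x)\quad\forall x\in U_1,\ \forall x^+\in Tx.
\end{equation}
For the rest of this section $T$ is as in Definition \ref{d:pt}, and
\[
\kappa(\xbar):=\limsup_{x\to\xbar,\ x\notin S}\frac{D(x)}{r(x)}\in[1,\infty],\qquad M:=16\beta^2,\qquad K:=M^{13^n}.
\]
A point $x$ is called \emph{$t$-flat} if $x\notin S$ and $r(x)\le tD(x)$. The first lemma shows that the direction leading from $S$ to a flat point has a small residual at all smaller scales and from all nearby solutions.

\begin{lemma}[persistence of flat directions]\label{l:persist}
Let $0<\eps\le t$ and let $y\in U_\eps$ be $t$-flat. Let $p\in P_Sy\cap U_\eps$ and $u:=(y-p)/D(y)$. Then there is $\rho>0$ such that
\[
r(q+\tau u)\le4\beta t\tau\quad\forall q\in S\cap\B_\rho(p),\ \forall\tau\in[0,\rho].
\]
\end{lemma}

\begin{proof}
Put $d:=D(y)$ and choose $0<\rho\le\min\{d,td\}$ with $\B_\rho(p)\cup\B_\rho(y)\subset U_\eps$. Given $q$ and $\tau$, set
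\[
y':=q+du,\qquad\theta:=\tau/d,\qquad x:=q+\tau u=(1-\theta)q+\theta y'.
\]
Since $\|y'-y\|=\|q-p\|<\rho$, we have $q,y',x\in U_\eps$ and $r(y')\le2td$.

Take $x^+\in Tx$. The function $w\mapsto\|x^+-w\|^2-\|x-w\|^2$ is affine and is nonnegative at $w=x$. Adding \eqref{e:pt} at $w=q$ and at $w=y'$, with weights $1-\theta$ and $\theta$, therefore gives
\[
0\le\alpha\,r(x)\bigl(\beta\theta r(y')+2\eps\theta(1-\theta)d-r(x)\bigr).
\]
Hence $r(x)\le2\beta t\tau+2\eps\tau\le4\beta t\tau$.
\end{proof}

\subsection{Metric subregularity and R-linear convergence}

An orbit that starts at a flat point is slow at first. The difficulty is that it might later speed up for good. To rule this out, we find a level $t$ and a ball in which every $t$-flat point has a neighbor whose residual is well below that level.

\begin{lemma}[a gap between levels]\label{l:gap}
Let $\eps>1/\kappa(\xbar)$ and let $U\subset U_\eps$ be an open ball centered at $\xbar$. There exist $t\in[M\eps,K\eps]$, a point $p\in S$ and a ball $V=\B_\rho(p)\subset U$ with the following properties.
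\begin{enumerate}[(a)]
\item There are $t$-flat points arbitrarily close to $p$.
\item For every $t$-flat $x\in V$ there is $w\in U$ with
\begin{equation}\label{e:w}
\|w-x\|\le\tfrac16D(x)\quad\text{and}\quad\beta r(w)\le\tfrac14tD(x).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t_j:=M^{j-1}\eps$. Call $(p,u)$ a \emph{$t$-pair} if $p\in P_Sy\cap U$ and $u=(y-p)/D(y)$ for some $t$-flat $y\in U$. Since $t_1>1/\kappa(\xbar)$, there are $t_1$-flat points arbitrarily close to $\xbar$, and their projections onto $S$ tend to $\xbar$. So a $t_1$-pair $(p_1,u_1)$ exists.

We construct $t_i$-pairs $(p_i,u_i)$ and balls $V_i=\B_{\rho_i}(p_i)$, with $U\supset V_1\supset V_2\supset\cdots$, such that
\begin{equation}\label{e:chain}
r(q+\tau u_i)\le4\beta t_i\tau\quad\forall q\in S\cap V_i,\ \forall\tau\in[0,\rho_i].
\end{equation}
Lemma \ref{l:persist} provides $\rho_1$. Suppose that $j$ stages are complete. If there is a $t_{j+1}$-pair $(p',u')$ with
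\[
p'\in V_j\quad\text{and}\quad\|u'-u_i\|>\tfrac16\quad\forall i\le j,
\]
take it as $(p_{j+1},u_{j+1})$. Obtain $\rho_{j+1}$ from Lemma \ref{l:persist}, and decrease it so that $V_{j+1}\subset V_j$. If there is no such pair, stop.

The balls $\B_{1/12}(u_i)$ are disjoint and lie in $\B_{13/12}(0)$. Comparing volumes, the construction stops at some $j\le13^n$. Set
\[
t:=t_{j+1}=16\beta^2t_j,\qquad p:=p_j,\qquad\rho:=\rho_j/3 .
\]

(a) The point $p$ is a projection onto $S$ of a point on the open ray from $p$ in the direction $u_j$. Hence $D(p+\tau u_j)=\tau$ for small $\tau>0$. By \eqref{e:chain}, these points are $t$-flat.

(b) Let $x\in V$ be $t$-flat. Take $q\in P_Sx$ and put $\tau:=D(x)<\rho$. Then $\|q-p\|<2\rho$, so $(q,(x-q)/\tau)$ is a $t_{j+1}$-pair with $q\in V_j$. Since the construction stopped, $\|(x-q)/\tau-u_i\|\le1/6$ for some $i\le j$. The point $w:=q+\tau u_i$ lies in $\B_{3\rho}(p)\subset U$ and satisfies $\|w-x\|\le\tau/6$. As $q\in V_i$ and $\tau\le\rho_i$, \eqref{e:chain} gives $\beta r(w)\le4\beta^2t_j\tau=t\tau/4$.
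\end{proof}

The point $w$ acts as an anchor. An orbit near $w$ can move away from it only at flat points, and there it moves slowly.

\begin{lemma}[slow orbits]\label{l:slow}
In the setting of Lemma \ref{l:gap}, suppose that $\alpha t^2\le1/3$. Every orbit that starts at a $t$-flat point and stays in $V$ satisfies
\[
D(x_k)\ge2^{-1-\alpha t^2k}D(x_0)\quad\forall k\in\N.
\]
\end{lemma}

\begin{proof}
Let $L:=\lceil1/(\alpha t^2)\rceil$, so that $1\le L\alpha t^2\le4/3$. Put $d:=D(x_0)$ and take $w$ satisfying \eqref{e:w} for $x=x_0$. Let $f_k$ be the number of indices $i<k$ for which $x_i$ is $t$-flat. We claim that
\begin{equation}\label{e:claim}
\|x_k-w\|^2\le\frac{d^2}{36}+f_k\frac{\alpha t^2d^2}{16}\qquad\text{whenever }f_k\le L.
\end{equation}
The right side is at most $d^2/36+d^2/12=d^2/9$. So \eqref{e:claim} implies
\begin{equation}\label{e:half}
\|x_k-w\|\le d/3,\qquad\|x_k-x_0\|\le d/2,\qquad D(x_k)\ge d/2 .
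\end{equation}

The claim holds for $k=0$. Suppose that it holds for $k$ and that $f_{k+1}\le L$. Since $\eps\le t/16$, \eqref{e:w} and \eqref{e:half} give $\beta r(w)+\eps\|x_k-w\|\le td/2$. By \eqref{e:pt},
\[
\|x_{k+1}-w\|^2-\|x_k-w\|^2\le\alpha\,r(x_k)\bigl(td/2-r(x_k)\bigr).
\]
The right side never exceeds $\alpha t^2d^2/16$. If $x_k$ is not $t$-flat, then \eqref{e:half} gives $r(x_k)>tD(x_k)\ge td/2$, and the right side is negative. This proves \eqref{e:claim}.

If at most $L$ iterates are $t$-flat, then $D(x_k)\ge d/2$ for all $k$. Otherwise let $k_1$ be the index of the $(L+1)$st $t$-flat iterate. Then $k_1\ge L$ and $f_{k_1}=L$, so $D(x_k)\ge d/2$ for all $k\le k_1$. As $x_{k_1}$ is $t$-flat and lies in $V$, the argument can be restarted there. By induction,
\[
D(x_k)\ge2^{-\lceil k/L\rceil}d\ge2^{-1-\alpha t^2k}d.\qedhere
\]
\end{proof}

\begin{thm}[necessity of the error bound]\label{t:nec}
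Let $T$ be of projection type at $\xbar$ with constants $\alpha$ and $\beta$. If $c\in[0,1)$ is a local rate of $T$ at $\xbar$, then
\[
\kappa(\xbar)\le K\sqrt{\frac{3\alpha}{1-c}},\qquad K=(16\beta^2)^{13^n}.
\]
\end{thm}

\begin{proof}
Put $\eps:=K^{-1}\sqrt{(1-c)/(3\alpha)}$ and suppose that $\kappa(\xbar)>1/\eps$. Choose a ball $U\subset U_\eps$ about $\xbar$ so small that the property in Definition \ref{d:rate} holds at every point of $S\cap U$. Take $t$, $p$ and $V$ from Lemma \ref{l:gap}. Then $\alpha t^2\le(1-c)/3$.

By Lemma \ref{l:gap}(a) and Definition \ref{d:rate}, some orbit starts at a $t$-flat point, stays in $V$ and approaches $S$ with rate $c$. For this orbit Lemma \ref{l:slow} gives
\[
\liminf_{k\to\infty}D(x_k)^{1/k}\ge2^{-\alpha t^2}\ge1-\alpha t^2>c,
\]
a contradiction.
\end{proof}

In the next statement the new implication is (v)$\Rightarrow$(i). The implication (ii)$\Rightarrow$(iii) is the argument of \cite[Theorem 3.12]{LTT}, and (i)$\Rightarrow$(ii)$\Rightarrow$(iv) follows the standard pattern of \cite{HL,DP,LThT}.

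\begin{thm}[characterization of local R-linear convergence]\label{t:equiv}
Let $T$ be of projection type at $\xbar$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\kappa(\xbar)<\infty$.
\item There is $c<1$ such that $D(x^+)\le cD(x)$ for all $x$ near $\xbar$ and all $x^+\in Tx$.
\item $\Fix T$ coincides with $S$ near $\xbar$, and $T-\Id$ is metrically subregular at $\xbar$ for $0$.
\item There are $\gamma>0$ and $c<1$ such that every orbit starting near $\xbar$ satisfies \eqref{e:R} for some $\xtilde\in S$.
\item $T$ has a local rate at $\xbar$.
\end{enumerate}
Moreover,
\begin{equation}\label{e:twosided}
\frac{\alpha}{2\kappa(\xbar)^2}\le1-c_T(\xbar)\le\frac{3\alpha K^2}{\kappa(\xbar)^2}.
\end{equation}
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii). Let $0<\eps<\sigma<1/\kappa(\xbar)$. For $x$ near $\xbar$ we have $r(x)\ge\sigma D(x)$, and \eqref{e:pt} with $w\in P_Sx$ gives
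\begin{equation}\label{e:contract}
D(x^+)^2\le\bigl(1-\alpha\sigma(\sigma-\eps)\bigr)D(x)^2 .
\end{equation}

(ii)$\Rightarrow$(iii). The triangle inequality gives $(1-c)D(x)\le\dist(x,Tx)$ near $\xbar$. Together with \eqref{e:step}, this shows that $\Fix T$ and $S$ agree near $\xbar$. Hence $\dist(x,\Fix T)=D(x)$ near $\xbar$, and (iii) follows.

(iii)$\Rightarrow$(i) follows from \eqref{e:step}.

(ii)$\Rightarrow$(iv). Put $b:=\sqrt{\alpha\beta}$, and let (ii) and \eqref{e:step} hold on $\B_\delta(\xbar)$. While an orbit remains in this ball, $D(x_k)\le c^k\|x_0-\xbar\|$ and $\|x_{k+1}-x_k\|\le bc^k\|x_0-\xbar\|$. If $(1+b/(1-c))\|x_0-\xbar\|<\delta$, the orbit therefore never leaves the ball. It converges to a point of $S$ and satisfies \eqref{e:R} with $\gamma=\delta$.

(iv)$\Rightarrow$(v). Let $p\in S$ be near $\xbar$, let $V$ be a neighborhood of $p$, and take $\B_\rho(p)\subset V\cap U_1$. Choose $k_0$ with $4\gamma c^{k_0}<\rho$, and let $x_0$ be so close to $p$ that (iv) applies and $(1+b)^{k_0}\|x_0-p\|<\rho/2$. By \eqref{e:step}, $\|x_k-p\|<\rho/2$ for $k\le k_0$. By \eqref{e:R}, $\|x_k-x_{k_0}\|<\rho/2$ for $k\ge k_0$. So the orbit stays in $V$, and $c$ is a local rate.

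(v)$\Rightarrow$(i) and the upper bound in \eqref{e:twosided} follow from Theorem \ref{t:nec}. The implications (ii)$\Rightarrow$(iv)$\Rightarrow$(v) preserve $c$. So \eqref{e:contract} yields $c_T(\xbar)^2\le1-\alpha\kappa(\xbar)^{-2}$, which gives the lower bound.
\end{proof}

\begin{remark}
Inequality \eqref{e:pt} survives restriction to a $T$-invariant affine subspace $\Lambda\ni\xbar$. Both theorems thus hold relative to $\Lambda$, with $S\cap\Lambda$ and $\dim\Lambda$ in place of $S$ and $n$.
\end{remark}

\section{Nonconvex projection methods}\label{s:nonconvex}

Let $C_1,\dots,C_m\subset\E$ be closed, and put
\[
S:=\bigcap_{i=1}^mC_i,\qquad r(x):=\max_{1\le i\le m}\dist(x,C_i).
\]
The following scheme is modeled on the weighted, relaxed projection algorithms of Bauschke and Borwein \cite{BB}. Fix an integer $s\ge1$ and a number $\nu\in(0,1]$. A \emph{sweep} from $x$ consists of the points $y_0=x$ and
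\[
y_{j+1}=y_j+\sum_{i=1}^m\lambda_{ji}(a_{ji}-y_j),\qquad a_{ji}\in P_{C_i}y_j,\quad j=0,\dots,s-1,
\]
where the weights $\lambda_{ji}\ge0$ satisfy
\[
\sum_i\lambda_{ji}\le2-\nu\ \text{ for every }j,\qquad
\sum_j\lambda_{ji}\ge\nu\ \text{ for at least one $i$ with }\dist(x,C_i)=r(x).
\]
We call $T$ a \emph{sweep operator} if every $x^+\in Tx$ is the end point $y_s$ of a sweep from $x$. Examples are cyclic projections $P_{C_m}\cdots P_{C_1}$ ($s=m$, $\nu=1$), simultaneous projections ($s=1$, $\nu=1/m$), projection onto a remotest set ($s=\nu=1$), and their relaxed versions. The order and the weights may change from one sweep to the next.

\subsection{Super-regularity and subtransversality}

\begin{defn}[super-regularity, \cite{LLM}]
A closed set $C$ is \emph{super-regular} at $\xbar\in C$ if for every $\eta>0$ there is $\delta>0$ such that
\begin{equation}\label{e:super}
\ip{y-a}{z-a}\le\eta\|y-a\|\|z-a\|\quad\forall y\in\B_\delta(\xbar),\ \forall a\in P_Cy,\ \forall z\in C\cap\B_\delta(\xbar).
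\end{equation}
\end{defn}

Convex sets, prox-regular sets and $C^1$ manifolds have this property.

\begin{defn}[subtransversality]
The collection $\{C_1,\dots,C_m\}$ is \emph{subtransversal} at $\xbar$ if
\[
\sr(\xbar):=\limsup_{x\to\xbar,\ x\notin S}\frac{\dist(x,S)}{\max_i\dist(x,C_i)}<\infty .
\]
\end{defn}

\begin{propn}[sweep operators are of projection type]\label{p:sweep}
If every $C_i$ is super-regular at $\xbar$, then every sweep operator is of projection type at $\xbar$ with residual $r$ and constants
\[
\alpha=\frac{\nu^3}{16s},\qquad\beta=\frac{576s^2}{\nu^4}.
\]
If the sets are convex, then \eqref{e:pt} holds on all of $\E$ with $\eps=0$.
\end{propn}

\begin{proof}
Let $0<\eta\le\nu/(16s)$. Consider a sweep from $x$ ending at $x^+$, a point $w$, and points $w_i\in P_{C_i}w$. We have $\|y_j-\xbar\|\le3^j\|x-\xbar\|$ and $\|w_i-\xbar\|\le2\|w-\xbar\|$. So \eqref{e:super} applies to these points when $x$ and $w$ lie in a small ball about $\xbar$. For convex sets it applies everywhere with $\eta=0$.

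Put $d_{ji}:=\|y_j-a_{ji}\|$ and $X:=\sum_{j,i}\lambda_{ji}d_{ji}$, so that $\|y_j-x\|\le X$. Since $d_{ji}\le\|y_j-w_i\|$,
\[
\|w_i-a_{ji}\|\le2\|y_j-w_i\|\le2\bigl(X+\|x-w\|+r(w)\bigr).
\]
Writing $w-y_j=(w-w_i)+(w_i-a_{ji})+(a_{ji}-y_j)$ and using \eqref{e:super}, we get
\[
\ip{y_j-a_{ji}}{w-y_j}\le Qd_{ji}-d_{ji}^2,\qquad Q:=r(w)+2\eta\bigl(X+\|x-w\|+r(w)\bigr).
\]
By the Cauchy--Schwarz inequality, $\|y_{j+1}-y_j\|^2\le(2-\nu)\sum_i\lambda_{ji}d_{ji}^2$. Hence
\[
\|y_{j+1}-w\|^2-\|y_j-w\|^2\le2Q\sum_i\lambda_{ji}d_{ji}-\nu\sum_i\lambda_{ji}d_{ji}^2 .
\]
Sum over $j$, and use $X^2\le2s\sum_{j,i}\lambda_{ji}d_{ji}^2$ and $4\eta\le\nu/(4s)$. This gives
\begin{equation}\label{e:X}
\|x^+-w\|^2-\|x-w\|^2\le X\Bigl(3r(w)+4\eta\|x-w\|-\frac{\nu}{4s}X\Bigr).
\end{equation}

The choice $w=x$ shows that $X\le12s\,r(x)/\nu$. For the remotest index $i$ in the definition of a sweep, $d_{ji}\ge r(x)-X$ for all $j$. Hence $X\ge\nu(r(x)-X)$, and so $X\ge\nu r(x)/2$. The right side of \eqref{e:X} is therefore at most
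\[
r(x)\Bigl(\frac{36s}{\nu}r(w)+\frac{48s\eta}{\nu}\|x-w\|-\frac{\nu^3}{16s}r(x)\Bigr).
\]
This is \eqref{e:pt} with $\eps=48s\eta/(\nu\alpha)$, and $\eta$ can be taken arbitrarily small.
\end{proof}

\subsection{Necessary and sufficient conditions for local R-linear convergence}

\begin{thm}[subtransversality is necessary and sufficient]\label{t:sets}
Let $C_1,\dots,C_m$ be super-regular at $\xbar$ and let $T$ be a sweep operator. Then $T$ has a local rate at $\xbar$ if and only if the collection is subtransversal at $\xbar$. Both properties are equivalent to each of (ii)--(iv) in Theorem \ref{t:equiv}. With $K=(48s/\nu^2)^{4\cdot13^n}$,
\[
\frac{\nu^3}{32s}\,\sr(\xbar)^{-2}\le1-c_T(\xbar)\le K^2\sr(\xbar)^{-2}.
\]
\end{thm}

\begin{proof}
Apply Proposition \ref{p:sweep} and Theorem \ref{t:equiv}. Here $\kappa(\xbar)=\sr(\xbar)$, $16\beta^2=(48s/\nu^2)^4$ and $3\alpha\le1$.
\end{proof}

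In particular, if one sweep operator has a local rate at $\xbar$, then all of them do.

For two prox-regular sets the constants can be determined exactly. Closed sets $A$ and $B$ are \emph{prox-regular} at $\xbar\in S=A\cap B$ \cite{PRT} if there are $\ell\ge0$ and $\delta\in(0,\infty]$ such that, for $C\in\{A,B\}$,
\begin{equation}\label{e:prox}
\ip{v}{z-a}\le\ell\|v\|\|z-a\|^2\quad\forall a,z\in C\cap\B_\delta(\xbar),\ \forall v\in N_C(a).
\end{equation}
For convex sets we may take $\ell=0$ and $\delta=\infty$. Given an orbit of $P_AP_B$ with $x_0\in A$, let $z_{2k}:=x_k$, and let $z_{2k+1}\in P_Bx_k$ be such that $x_{k+1}\in P_Az_{2k+1}$. The lengths $d_k:=\|z_{k+1}-z_k\|$ are nonincreasing. Put $\theta_k:=d_{k+1}/d_k$, with $0/0:=0$. The next lemma extends the convex estimate \cite[Lemma 5.1]{LTT}, with an error term that telescopes.

\begin{lemma}[almost nondecreasing ratios]\label{l:ratio}
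Assume \eqref{e:prox}. If $z_k,\dots,z_{k+3}\in\B_\delta(\xbar)$ and $\ell d_k\le1/4$, then
\[
\theta_k\le\theta_{k+1}+4\ell(d_k-d_{k+2}).
\]
\end{lemma}

\begin{proof}
We may assume that $d_{k+1}>0$. For $j\in\{k,k+1\}$ put $\sigma_j:=\|z_{j+2}-z_j\|$. By \eqref{e:prox},
\[
d_j^2=d_{j+1}^2+\sigma_j^2-2\ip{z_{j+1}-z_{j+2}}{z_j-z_{j+2}}\ge d_{j+1}^2+\tfrac12\sigma_j^2 ,
\]
so $\sigma_j^2\le4d_j(d_j-d_{j+1})$. Again by \eqref{e:prox},
\begin{align*}
d_{k+1}^2&=\ip{z_k-z_{k+1}}{z_{k+2}-z_{k+3}}+\ip{z_k-z_{k+1}}{z_{k+3}-z_{k+1}}+\ip{z_{k+1}-z_{k+2}}{z_k-z_{k+2}}\\
&\le d_kd_{k+2}+\ell d_k\sigma_{k+1}^2+\ell d_{k+1}\sigma_k^2 .
\end{align*}
Divide by $d_kd_{k+1}$ and insert the bounds on $\sigma_k^2$ and $\sigma_{k+1}^2$.
\end{proof}

\begin{thm}[exact rate for two prox-regular sets]\label{t:two}
Assume \eqref{e:prox}, let $T=P_AP_B$, and let $\xbar$ lie in the closure of $A\setminus B$. Put
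\[
\sr'(\xbar):=\limsup_{a\to\xbar,\ a\in A\setminus B}\frac{\dist(a,A\cap B)}{\dist(a,B)}\in[1,\infty].
\]
If every $x_0\in A$ near $\xbar$ starts an orbit that stays in $\B_{\delta/2}(\xbar)$ and approaches $S$ with rate $c<1$, then $\sr'(\xbar)\le(1-c)^{-1/2}$. Furthermore, in all cases,
\[
c_T(\xbar)=1-\sr'(\xbar)^{-2}.
\]
\end{thm}

\begin{proof}
Consider such an orbit with $x_0\in A\setminus B$ near $\xbar$. All $z_k$ lie in $\B_\delta(\xbar)$, so Lemma \ref{l:ratio} gives $\theta_k\ge\theta_0-8\ell d_0$ for all $k$. Since $D(x_k)\ge d_{2k}=d_0\theta_0\cdots\theta_{2k-1}$, this forces $\theta_0-8\ell d_0\le\sqrt c$. Thus every $a\in A\setminus B$ near $\xbar$ has $b\in P_Ba$ and $a^+\in P_Ab$ with
\begin{equation}\label{e:one}
\|b-a^+\|\le(\sqrt c+8\ell d)\,d,\qquad d:=\|a-b\|.
\end{equation}

We turn this into an error bound by a slope argument in the manner of \cite{DIL}. Fix $0<\mu<\sqrt{1-c}$. For $a_0\in A$ near $\xbar$, let $a$ minimize $\dist(\cdot,B)+\mu\|\cdot-a_0\|$ over $A$. Then $\mu\|a-a_0\|\le\dist(a_0,B)$, so $a\to\xbar$ as $a_0\to\xbar$.

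Suppose that $a\notin B$, and take $b$ and $a^+$ as in \eqref{e:one}. The point $a$ also minimizes $\|\cdot-b\|+\mu\|\cdot-a\|$ over $A$. The first-order optimality condition \cite[Theorem 8.15]{RW} gives $v\in N_A(a)$ with $\|v-(b-a)/d\|\le\mu$. We have $\|v\|\le2$ and $\sigma:=\|a^+-a\|\le2d$, so \eqref{e:prox} gives $\ip{b-a}{a^+-a}\le d\sigma(\mu+4\ell d)$. Therefore
\[
\|b-a^+\|^2\ge d^2-2d\sigma(\mu+4\ell d)+\sigma^2\ge\bigl(1-(\mu+4\ell d)^2\bigr)d^2 .
\]
This contradicts \eqref{e:one} when $a_0$ is close enough to $\xbar$. Hence $a\in S$ and $D(a_0)\le\dist(a_0,B)/\mu$. This proves the first assertion, and with it $c_T(\xbar)\ge1-\sr'(\xbar)^{-2}$.

For the reverse inequality let $\sr'(\xbar)<\kappa<\infty$. Take $a\in A\setminus B$ near $\xbar$, $b\in P_Ba$, $a^+\in P_Ab$ and $q\in P_Sa$, and put $d:=\|a-b\|$. Then $\|q-a\|\le\kappa d$, so all four points are within $O(d)$ of each other. Let $y:=a+\kappa^{-2}(q-a)$, a convex combination of $a$ and $q$. By \eqref{e:prox},
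\[
\ip{b-a}{q-a}\ge d^2-O(d^3)\quad\text{and}\quad\ip{b-a^+}{y-a^+}\le O(d^3),
\]
with constants depending only on $\ell$ and $\kappa$. Consequently
\begin{equation}\label{e:up}
\|b-a^+\|^2\le\|b-y\|^2+O(d^3)\le(1-\kappa^{-2})d^2+O(d^3).
\end{equation}

Projecting $x$ onto $A$ shows that $D(x)\le(1+2\kappa)r(x)$ near $\xbar$. So $T$ has a local rate by Theorem \ref{t:sets}. Take the orbits supplied by Definition \ref{d:rate}, with $V$ small, and discard $x_0$ so that they lie in $A$. Along them $d_k\to0$. By \eqref{e:up} for even $k$, and then by Lemma \ref{l:ratio} for odd $k$, we get $\limsup_k\theta_k^2\le1-\kappa^{-2}$. Since $D(x_k)\le\kappa d_{2k}$, the number $1-\kappa^{-2}$ is a local rate. Now let $\kappa\downarrow\sr'(\xbar)$.
\end{proof}

We close the section with two examples on the hypotheses of Theorem \ref{t:sets}. The first uses the fact that an R-linear rate does not detect slow progress on a sufficiently sparse set of scales.

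\begin{lemma}[sparse slow scales]\label{l:h}
There is a continuous, odd, increasing function $h:\R\to\R$, of class $C^1$ on $(0,\infty)$, with the following properties.
\begin{enumerate}[(a)]
\item For $t>0$ we have $0<h(t)\le t$ and $th'(t)\ge h(t)/2$. As $t\downarrow0$, we have $th'(t)/h(t)\to1$ and $\liminf h(t)/t=0$.
\item Every positive sequence with $t_0\le1$ and $t_k\ge t_{k+1}+h(t_{k+1})^2/(2t_{k+1})$ for all $k$ satisfies $t_k\le(2/3)^{k/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge1$ let $n_j:=1+8j^2/\ln(1+e^{-2j}/2)$. Choose disjoint intervals $I_j=[v_j,v_j+8j^2]$, in increasing order, with $v_j\ge n_1+\dots+n_j$. Let
\[
g(v):=j\sin^2\frac{\pi(v-v_j)}{8j^2}\quad\text{on }I_j,\qquad g:=0\quad\text{elsewhere}.
\]
Then $g$ is $C^1$, and $|g'|\le1/(2j)$ on $I_j$. Put $h(t):=te^{-g(-\ln t)}$ for $t>0$ and extend $h$ as an odd function. Since $th'(t)/h(t)=1+g'(-\ln t)$, property (a) holds.

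For (b), put $u_k:=-\ln t_k\ge0$. Then $u_{k+1}-u_k\ge\ln(1+e^{-2g(u_{k+1})}/2)$, so $I_j$ contains at most $n_j$ of the $u_k$. Suppose that exactly $i$ of $u_1,\dots,u_k$ lie in $\bigcup_jI_j$. The choice of the $v_j$ gives $u_k\ge i$, and the remaining steps give $u_k\ge(k-i)\ln(3/2)$. Hence $u_k\ge(k/2)\ln(3/2)$.
\end{proof}

\begin{eg}[elemental subregularity is not enough]\label{e:sub}
In $\R^2$ let $A=\R\times\{0\}$ and let $B$ be the graph of $h$, so that $S=\{0\}$. For $\tau>0$, any point $(t,h(t))\in P_B(\tau,0)$ has $t>0$, because $(\tau/2,h(\tau/2))$ is at distance less than $\tau$ from $(\tau,0)$. Stationarity gives $\tau=t+h(t)h'(t)$. By Lemma \ref{l:h} and symmetry, $P_AP_B$ satisfies (iv) of Theorem \ref{t:equiv}. But $\dist((t,0),B)\le h(t)$, so subtransversality fails at $0$.

Since $th'(t)-h(t)=o(t)$, the set $B$ does satisfy \eqref{e:super} with $z$ restricted to $S$, for every $\eta>0$. This is elemental subregularity relative to $S$ \cite[Definition 4.1]{LTT}, with arbitrarily small constant.
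\end{eg}

\begin{eg}[convergence must be local]\label{e:leave}
Let $H(y):=\eta e^{-1/y^2}(2+\sin y^{-4})$ and $H(0):=0$, with $\eta>0$ so small that $|(HH')'|<e^{-2}$ on $\R$. This function is smooth and even, and its critical points accumulate at $0$. In $\R^3$ let
\[
A=\R^2\times\{0\},\qquad B=\{(x,y,e^{-x}H(y))\mid x,y\in\R\}\cup\{(x,y,z)\mid x\ge1\}.
\]
Near the origin both sets are smooth manifolds and $S$ is the $x$-axis. Since $H(y)=o(y)$, subtransversality fails at the origin.

Consider an orbit $(x_k,y_k,0)$ of $P_AP_B$ starting near the origin with $y_0\ne0$. As long as the projections onto $B$ have first coordinate less than $1$, stationarity gives
\[
x_{k+1}=x_k+e^{-2x_{k+1}}H(y_{k+1})^2,\qquad y_k=y_{k+1}+e^{-2x_{k+1}}(HH')(y_{k+1}).
\]
Since $x_{k+1}\ge-1$, the last expression is a strictly increasing function of $y_{k+1}$, and it fixes the critical points of $H$. So $y_k$ stays between two nonzero critical points of the same sign, and $x_k$ increases by at least a fixed amount at each step. After finitely many steps the projection lands in the half-space, at the point $(1,y_k,0)\in S$. Thus every orbit starting near the origin terminates in $S$. The requirement in Definition \ref{d:rate} that orbits stay nearby therefore cannot be deleted.
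\end{eg}

\section{Application: projection methods with convexity}\label{s:convex}

In the next two theorems $C_1,\dots,C_m$ are closed and convex with $S\ne\emptyset$, $T$ is a sweep operator, and $K$ is as in Theorem \ref{t:sets}. By Proposition \ref{p:sweep}, all orbits are Fej\'er monotone:
\begin{equation}\label{e:fejer}
\|x^+-p\|^2\le\|x-p\|^2-\alpha r(x)^2\quad\forall x\in\E,\ \forall x^+\in Tx,\ \forall p\in S.
\end{equation}
Hence every orbit is bounded and $r(x_k)\to0$. It thus has a cluster point $\xtilde\in S$, and by \eqref{e:fejer} it converges to $\xtilde$. Taking $p=P_Sx_k$ also gives $\|x_k-\xtilde\|\le2D(x_k)$.

\begin{thm}[convex sets: local version]\label{t:loc}
The collection is subtransversal at $\xbar$ if and only if there is $c<1$ such that every point near $\xbar$ starts an orbit approaching $S$ with rate $c$. In that case $\sr(\xbar)\le K/\sqrt{1-c}$.
\end{thm}

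\begin{proof}
By \eqref{e:fejer}, no orbit leaves a ball centered in $S$. So the stated property says precisely that $c$ is a local rate at $\xbar$, and Theorem \ref{t:sets} applies.
\end{proof}

\begin{thm}[convex sets: global version]\label{t:glob}
If there is $c<1$ such that every point of $\E$ starts an orbit approaching $S$ with rate $c$, then
\[
\dist(x,S)\le\frac{K}{\sqrt{1-c}}\max_i\dist(x,C_i)\quad\forall x\in\E .
\]
Conversely, if $D\le\kappa r$ on $\E$ for some $\kappa\ge1$, then every orbit converges R-linearly to a point of $S$ with rate $\sqrt{1-\alpha/\kappa^2}$.
\end{thm}

\begin{proof}
Let $x\notin S$, $p:=P_Sx$ and $x_\theta:=p+\theta(x-p)$ for $\theta\in(0,1]$. Then $D(x_\theta)=\theta D(x)$, and $r(x_\theta)\le\theta r(x)$ by convexity. Letting $\theta\downarrow0$ gives $D(x)/r(x)\le\sr(p)$. Now apply Theorem \ref{t:loc} at $p$. The converse, which is classical \cite{BB}, follows from \eqref{e:fejer} with $p=P_Sx$ and from $\|x_k-\xtilde\|\le2D(x_k)$.
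\end{proof}

\begin{eg}[the rate must be common to all starting points]\label{e:common}
Write $e_\theta:=(\cos\theta,\sin\theta)$ and define on $\R^2$
\[
f(x):=\max\Bigl\{0,\ \ip{x}{e_0}-1,\ \max_{|\theta|\le\pi}\frac{|\theta|}{\pi}\bigl(\ip{x}{e_\theta}-1\bigr)\Bigr\}.
\]
This function is convex and $1$-Lipschitz, and its zero set is the closed unit disc. Let $A=\R^2\times\{0\}$, identified with $\R^2$, and $B=\epi f$. On $A$ we have $f/\sqrt2\le\dist(\cdot,B)\le f$.

For $x=(1,\tan\varphi)$ with small $\varphi>0$, the inequality $\ip{x}{e_\theta}>1$ holds only for $0<\theta<2\varphi$. So $f(x)\le(2\varphi/\pi)D(x)$, and subtransversality fails at $e_0$.

Nevertheless every orbit of $P_AP_B$ converges R-linearly. An orbit that does not terminate converges to some $e_\theta$ with $|\theta|\le\pi$. If $\theta\ne0$, then $\liminf f(x_k)/D(x_k)\ge|\theta|/\pi$. If $\theta=0$, then for $k\ge1$
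\[
f(x_k)\ge\ip{x_k}{e_0}-1=\tfrac12\bigl(\|x_k\|^2-1-\|x_k-e_0\|^2\bigr)\ge D(x_k)-2D(x_k)^2 .
\]
In both cases $r(x_k)/D(x_k)$ is eventually bounded away from zero. So \eqref{e:fejer} gives R-linear convergence, at a rate depending on the orbit.
\end{eg}

The constant in Theorem \ref{t:two} does not depend on the dimension. For three sets no such constant exists. The construction below uses matrices with numerical range in a triangle, as in Mirman's dilation theorem \cite{Mir}.

\begin{eg}[dependence on the dimension]\label{e:dim}
Let $\phi(z):=1-(1-z)^{1/3}$, let $Z$ be the nilpotent shift on $\R^d$, and put $R:=\phi(Z)$. This is a real matrix with $R^d=0$. For $|z|\le1$, the number $1-\phi(z)$ lies in the sector of half-angle $\pi/6$ about the positive axis and has modulus less than $3/2$. So $\phi(z)$ lies in the triangle spanned by the cube roots of unity, that is,
\[
1+2\operatorname{Re}(\omega\phi(z))\ge0\quad\text{whenever }\omega^3=1 .
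\]
Identify $\xi\in\mathbb C^d$ with the polynomial $\sum_{j=0}^{d-1}\xi_jz^j$. Then $\xi^*R\xi=\int\phi|\xi|^2$, the integral being the mean over the unit circle. Hence $I+\omega R+\overline\omega R^\top\succeq0$ for $\omega^3=1$. The discrete Fourier transform reduces the block circulant matrix
\[
G:=\begin{pmatrix}I&R^\top&R\\ R&I&R^\top\\ R^\top&R&I\end{pmatrix}
\]
to these three blocks, so $G\succeq0$.

Let $V_1,V_2,V_3$ be the block columns of $G^{1/2}$, and let $C_i\subset\R^{3d}$ be the range of $V_i$. Then $P_{C_i}=V_iV_i^\top$ and
\[
(P_{C_3}P_{C_2}P_{C_1})^k=V_3R^{3k-1}V_1^\top\quad\forall k\ge1 .
\]
So $S=\{0\}$, cyclic projections terminate, and $c_T(0)=0$. On the other hand, for $\xi=(1,\dots,1)/\sqrt d$ and $i=2,3$, Jensen's inequality gives
\[
\dist(V_1\xi,C_i)^2\le\|V_1\xi-V_i\xi\|^2=2-2\xi^\top R\xi\le2\int|1-z|^{1/3}|\xi|^2\le2\Bigl(\int|1-z|^2|\xi|^2\Bigr)^{1/6}=2(2/d)^{1/6}.
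\]
Thus $\sr(0)\ge2^{-1/2}(d/2)^{1/12}$, which is unbounded in $d$.
\end{eg}

Finally, Luke, Teboulle and Thao conjectured that subtransversality, in its extension to sets without common points, is necessary for R-linear convergence of alternating projections to fixed points. With the extension as given in \cite[Definition 4.4]{LTT}, this fails for two convex sets in the plane.

\begin{eg}[inconsistent feasibility]\label{e:incons}
Take $h$ from Lemma \ref{l:h} and let $f(t):=\int_0^th$, an even convex $C^1$ function. Put
\[
A=\R\times\{0\},\qquad B=\epi(1+f),\qquad T=P_AP_B .
\]
For $\tau>0$ we have $P_B(\tau,0)=(t,1+f(t))$ and $T(\tau,0)=(t,0)$, where $t>0$ solves
\[
\tau=t+(1+f(t))h(t).
\]
So $\Fix T=\{0\}$ and every orbit tends to $0$. Since $\tau\ge t+h(t)^2/(2t)$, Lemma \ref{l:h}(b) shows that every orbit converges R-linearly with rate $\sqrt{2/3}$. One can take $\gamma=1$ for all $x_0\in A$ with $\|x_0\|\le1$.

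For $x=(\tau,0)$ with $t\le1$ we have $f(t)\le h(t)\le1$. Hence $\|x\|\ge t$, while $\|Tx-x\|\le2h(t)$. Since $\liminf_{t\downarrow0}h(t)/t=0$, the mapping $T-\Id$ is not metrically subregular at $0$, although $T$ is averaged.

Now let $v:=(0,1)$ be the gap vector. Subtransversality at $(0,v)$ for $(-v,v)$ would give $\kappa$ such that
\[
\dist\bigl(x_1,(P_B-\Id)^{-1}(v)\bigr)\le\kappa\bigl(\|P_Ax_2-x_2+v\|+\|P_Bx_1-x_1-v\|\bigr)
\]
for $x_1$ near $0$ and $x_2=x_1+v$. This is so whether it is taken relative to $\E^2$ or to $\{(x,x+v)\mid x\in\E\}$. Here $(P_B-\Id)^{-1}(v)=\{0\}$, because $h$ vanishes only at $0$. For $x_1=(\tau,0)$ the left side is at least $t$, and the right side equals $\kappa\|(t-\tau,f(t))\|\le3\kappa h(t)$. So no such $\kappa$ exists.
\end{eg}

\end{document}
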